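# Tangent Relaxations of Convex Inequality Constraints with Unary Terms: Bounds Depending Only on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider inequality constraints in $n$ variables, each of which bounds a linear function plus a sum of convex functions of single linear forms. Hamed and McCormick showed that a nonempty bounded feasible region stays bounded when every convex term is replaced by two sufficiently remote tangents. They gave no estimate of its growth. For a bounded region with a strictly feasible point, we prove that $r\ge2$ suitable tangents per term enlarge the region by a factor of at most $5n^{1/\lceil r/2\rceil}+2$, whatever the functions and the numbers of terms and constraints. This is optimal up to an absolute constant for $r=2$ and for all odd $r$, and up to a factor $O((\log n)^{2/r})$ for even $r\ge4$. For even terms and no linear parts, the optimal order is $n^{1/(r-1)}$ for every $r\ge2$. For any fixed enlargement factor greater than one, $\Theta(\log n)$ tangents per term are sufficient and, in the worst case, necessary.

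**Key words.** Bounds on variables, outer approximation, tangent relaxation, John ellipsoid.

## 1. Introduction

Hamed and McCormick [5] studied how to obtain the bounds on variables that branch and bound methods need at the outset. Their main theorem concerns systems

$$f_i(x)=a_{i0}^Tx+\sum_{k=1}^{p_i}U_{ik}(a_{ik}^Tx)-b_i\le0,\qquad i=1,\dots,m,\quad x\in\mathbb R^n, \tag{1.1}$$

in which the unary terms $U_{ik}:\mathbb R\to\mathbb R$ are convex. The terms are replaced in turn by their tangents at points $\pm M_l$, where each $M_l$ is chosen in the light of its predecessors. If the feasible region $K$ is nonempty and bounded and the $M_l$ are large enough, the resulting polyhedron is bounded [5, Theorems 4.1 and 4.2]. Linear methods then give bounds on the variables. The theorem does not say how good these bounds are, and its authors remark that the best choice of tangents is difficult. We study how much must be lost, with two tangents per term or with more.

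We allow nondifferentiable terms and linear constraints ($p_i=0$), and take $a_{ik}\ne0$ for $k\ge1$. Call (1.1) *regular* if $K$ is bounded and some point satisfies all the inequalities strictly. Call it *symmetric* if every $a_{i0}$ is zero and every $U_{ik}$ is even.

An *$r$-tangent relaxation* replaces each $U_{ik}$ by the maximum $L_{ik}$ of at most $r$ of its tangents (supporting lines). Its feasible set is a polyhedron $P\supseteq K$, which can be written with one extra variable and $r$ extra linear inequalities per term. We say that $P$ has *ratio at most $C$*, where $C\ge 1$, if

$$P\subseteq z+C(K-z)\quad\text{for some }z\in K. \tag{1.2}$$

The range over $P$ of every variable, and of every linear function, is then at most $C$ times as long as its range over $K$.

Let $\rho(n,r)$ be the supremum, over regular systems in $n$ variables, of the infimum of the ratios of their $r$-tangent relaxations. Define $\rho_{\rm sym}(n,r)$ likewise for regular symmetric systems. For $n,r\ge2$ and $s=\lceil r/2\rceil$ we prove the following bounds.

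| Quantity | Lower bound | Upper bound |
|---|---|---|
| $\rho(n,r)$, $r=2$ or $r$ odd | $n^{1/s}/160$ | $5n^{1/s}+2$ |
| $\rho(n,r)$, $r\ge4$ even | $(n/\log_2n)^{1/s}/160$ | $5n^{1/s}+2$ |
| $\rho_{\rm sym}(n,r)$ | $n^{1/(r-1)}/36$ | $12n^{1/(r-1)}$ |

Thus a relaxation of the same size as that of [5] can be given ratio $O(n)$, and a third tangent lowers this to $O(\sqrt n)$. We know of no earlier bound on $\rho(n,r)$. The nearest work falls into four groups.

1. *Linearizing term by term.* Tawarmalani and Sahinidis [15], Hijazi, Bonami and Ouorou [6], and Lubin et al. [11] show the advantage of this over linearizing whole constraints. Ben-Tal and Nemirovski [2] give a different and very accurate lifted construction for second-order cones.
2. *Approximating functions of one variable.* Burkard, Hamacher and Rote [3] bound the error for a convex function on a given interval. Magnanti and Stratila [12] use tangents on a geometric grid for separable concave objectives, with a count that depends on the ranges of the variables or on the input size. We use the same kind of grid.
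3. *Approximating general convex bodies.* Barvinok [1] and Naszódi, Nazarov and Ryabogin [13] use measures of the type (1.2). Their polytopes have size exponential in $n$ when the ratio is constant.
4. *Ellipsoids and weights.* Section 3 adapts John's optimality conditions for extremal ellipsoids [8]. The weights in Section 4.3 are modelled on those of Lewis [10], and on their extension by Jambulapati, Lee, Liu and Sidford [7] to nonhomogeneous terms under symmetry and growth assumptions.

Section 2 collects estimates in one variable. Section 3 finds a center and a scale for each term. Section 4 constructs the relaxations, recovers the boundedness result of [5] with an explicit threshold, and gives the examples behind the lower bounds. Section 5 records what is left open.

## 2. Comparing a Convex Function of One Variable with Its Tangents

Let $U:\mathbb R\to\mathbb R$ be convex, and write $t_+=\max(t,0)$. The slopes of the tangents of $U$ form an interval. The tangent of a given slope is the largest affine minorant of $U$ with that slope. Below, $L$ always denotes a maximum of finitely many tangents.

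### 2.1. GENERAL FUNCTIONS

LEMMA 2.1. *Let $\sigma>0$, and let $T^\pm$ be tangents at $\pm\sigma$ with slopes $w^\pm$. Put $h=(T^++T^-)/2$ and $\delta=(w^+-w^-)/2$.*

*(a) We have $0\le U-h\le2\delta\sigma$ on $[-\sigma,\sigma]$, and $U(0)-h(0)\le\delta\sigma$.*

*(b) Let $\kappa\ge1$. Suppose $L\ge h$, and $L$ includes a tangent at $\kappa\sigma$ of slope at least $w^+$ and a tangent at $-\kappa\sigma$ of slope at most $w^-$. Then*

$$L(t)\ge h(t)+\delta(|t|-\kappa\sigma)_+\quad\text{for all }t. \tag{2.1.1}$$

*Proof.* The function $U-h$ is convex and nonnegative. Its values at $\pm\sigma$ are $\pm\frac12(T^+-T^-)(\pm\sigma)$, and their sum is $2\delta\sigma$. This gives (a). The tangent at $\kappa\sigma$ is at least $h$ at that point, and its slope exceeds that of $h$ by at least $\delta$. The negative side is the same, and (b) follows. QED.

LEMMA 2.2. *Let $h\le L$ be affine, and let $\sigma>0$ and $\kappa\ge1$. Suppose $L$ includes tangents at $\pm\kappa^j\sigma$ for $j=1,\dots,J$. Put $\beta=\max_{[-\sigma,\sigma]}(U-h)$. If $0<\theta\le1/\kappa$ and $|\theta t|\le\kappa^J\sigma$, then*

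$$(U-h)(\theta t)\le\theta\,(L-h)(t)+\beta.$$

*Proof.* Subtracting $h$, we may assume $h=0$, so that $U\ge L\ge0$. The claim is clear when $|\theta t|\le\sigma$. Otherwise, by reflection, take $t>0$. Choose $j$ with $\kappa^{j-1}\sigma<\theta t\le\tau:=\kappa^j\sigma$. Then $\tau\le t$.

Put $\gamma=(U(\tau)-U(0))/\tau$. Convexity gives $U(\theta t)\le U(0)+\gamma\theta t$. A tangent at $\tau$ has slope at least $\gamma$, so $L(t)\ge U(0)+\gamma t$. Hence $U(\theta t)\le\theta L(t)+(1-\theta)U(0)\le\theta L(t)+\beta$. QED.

### 2.2. EVEN FUNCTIONS

For symmetric systems we use a grid on which both the points and the slopes grow geometrically.

LEMMA 2.3. *Let $U$ be even and not identically zero, with $U(0)=0$. Let $r\ge2$ and $\kappa>1$. There is a continuous function $\psi:(0,\infty)\to[0,\infty)$ such that, for each $\beta>0$, some maximum $L$ of at most $r$ tangents satisfies*

$$L(t)+\beta\ge\max\{U(t/\kappa),\ \kappa^{r-1}\beta\,\psi(\beta)^2t^2\}\quad\text{whenever }\psi(\beta)|t|\le1. \tag{2.2.1}$$

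*Proof.* The function $\gamma(t)=U(t)/t$ is continuous and nondecreasing for $t>0$. Extend it to $t=\infty$ by its limit. It is strictly increasing wherever it exceeds $\gamma(0+)$, since $\gamma(t)=\gamma(t')$ with $t<t'$ makes $U$ linear on $[0,t']$. Consequently $\Gamma(y)=\sup\{t:\gamma(t)\le y\}$ is continuous from $(\gamma(0+),\infty]$ to $(0,\infty]$.

Let $t_0>0$ be the solution of $U(t_0)=\beta$, which is unique and continuous in $\beta$. Put $u=\lfloor r/2\rfloor$. Set $\tau_1=\kappa t_0$ for odd $r$ and $\tau_1=t_0$ for even $r$, and define

$$\tau_{j+1}=\kappa\,\Gamma(\kappa\gamma(\tau_j))\quad(1\le j\le u),\qquad \psi=1/\tau_{u+1}.$$

The arguments of $\Gamma$ exceed $\gamma(0+)$, because $\gamma(t_0)>0$. So $\psi$ is continuous. Also $\tau_{j+1}\ge\kappa\tau_j$, and $\gamma(\tau_{j+1})\ge\kappa\gamma(\tau_j)$ when $\tau_{j+1}$ is finite.

Take tangents at $\pm\tau_j$ for those $j\le u$ with $\tau_j$ finite. For odd $r$, add the zero tangent. For even $r$, replace the pair at $\pm\tau_1$ by the tangents of slopes $\pm\gamma(t_0)$. These dominate the affine minorants $\pm\gamma(t_0)t-\beta$. In both cases

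$$L(t)+\beta\ge\gamma(\tau_j)|t|\quad\text{for }|t|\ge\tau_j,\ 1\le j\le u. \tag{2.2.2}$$

For even $r$ and $j=1$ this holds for all $t$.

By symmetry it suffices to treat $0\le t\le\tau_{u+1}$. If $r$ is odd and $t\le\tau_1$, then $L(t)\ge0$, $U(t/\kappa)\le\beta$ and $\psi t\le\kappa^{-u}$, which give (2.2.1).

In every other case the inequality in (2.2.2) is available for some $j$ with $t\le\tau_{j+1}$. The definition of $\tau_{j+1}$ gives $U(t/\kappa)\le\gamma(\tau_j)t$, which suffices if $\psi=0$. If $\psi>0$, then $\psi t\le\kappa^{j-u}$ and $\psi t_0\le\kappa^{u-r}$. Since $\beta=\gamma(t_0)t_0$,

$$\kappa^{r-1}\beta\psi^2t^2\le\kappa^{j-1}\gamma(t_0)t\le\gamma(\tau_j)t.$$

This proves (2.2.1). QED.

## 3. Finding a Center and a Scale for Each Term

An ellipsoid determines two tangents to each term, at the ends of the range of its argument. Conversely, two tangents to each term determine a largest ellipsoid subject to the conditions (3.1) below. We show that the two choices can be made to agree.

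Given tangents $T_{ik}^\pm$ with slopes $w_{ik}^-\le w_{ik}^+$, define $h_{ik}$ and $\delta_{ik}$ by the formulas of Lemma 2.1. Let

$$H_i(x)=a_{i0}^Tx+\sum_kh_{ik}(a_{ik}^Tx)-b_i.$$

This is an affine minorant of $f_i$, whose gradient we denote by $g_i$. For a point $z$ and a symmetric positive semidefinite matrix $B$, put

$$\sigma_{ik}=\|Ba_{ik}\|,\qquad G_i=\|Bg_i\|,\qquad D_i=\sum_k\delta_{ik}\sigma_{ik},\qquad S_i=-H_i(z).$$

All norms are Euclidean.

THEOREM 3.1. *For a regular system there are a point $z$, a positive definite $B$, tangents $T_{ik}^\pm$ at the points $a_{ik}^Tz\pm\sigma_{ik}$, and numbers $\lambda_i\ge0$ such that*

$$G_i+2D_i\le S_i\quad\text{for all }i, \tag{3.1}$$

$$\sum_i\lambda_ig_i=0,\qquad\sum_i\lambda_iS_i=n, \tag{3.2}$$

$$B^{-2}=\sum_i\lambda_i\Big[\frac{g_ig_i^T}{G_i}+2\sum_k\frac{\delta_{ik}}{\sigma_{ik}}a_{ik}a_{ik}^T\Big]. \tag{3.3}$$

*Here $g_ig_i^T/G_i$ means zero if $g_i=0$. The ellipsoid $\{z+Bv:\|v\|\le1\}$ lies in $K$.*

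*Proof.* Let $x^0$ be strictly feasible, and let $\|x\|\le R$ on $K$. Put

$$\Omega=\{(z,B):\|z\|\le2R,\ 0\preceq B\preceq2RI\}.$$

Let $W$ consist of all collections $w=(w_{ik}^-,w_{ik}^+)$ in which $w_{ik}^-\le w_{ik}^+$ are subgradients of $U_{ik}$ at points of $I_{ik}=[-4R\|a_{ik}\|,4R\|a_{ik}\|]$. Both $\Omega$ and $W$ are compact and convex. The tangent with such a slope $\omega$ is

$$t\mapsto\omega t-\max_{\tau\in I_{ik}}(\omega\tau-U_{ik}(\tau)),$$

which depends continuously on $\omega$. Therefore

$$\Phi_i(z,B;w)=H_i(z)+\|Bg_i\|+2\sum_k\delta_{ik}\|Ba_{ik}\|$$

is jointly continuous, and it is convex in $(z,B)$. For every $w$ we have $\Phi_i(x^0,0;w)\le f_i(x^0)<0$.

Let $\mathcal A(w)$ be the set of maximizers of the concave function $(\det B)^{1/n}$ over the points of $\Omega$ at which all $\Phi_i\le0$. It is nonempty and convex. To see that its graph is closed, let $w^\nu\to w$ and $y^\nu\to y$ with $y^\nu\in\mathcal A(w^\nu)$. Then $y$ is feasible for $w$. If $y'$ is also feasible for $w$ and $0<\varepsilon<1$, then $(1-\varepsilon)y'+\varepsilon(x^0,0)$ is feasible for $w^\nu$ when $\nu$ is large. Letting $\nu\to\infty$ and then $\varepsilon\to0$ shows that $y$ is at least as good as $y'$.

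Let $\mathcal T(z,B)$ be the set of $w\in W$ with $w_{ik}^\pm\in\partial U_{ik}(a_{ik}^Tz\pm\|Ba_{ik}\|)$ for all $i,k$. This map also has nonempty convex values and a closed graph. Kakutani's theorem [9] states that a set-valued map of a compact convex subset of Euclidean space into itself with these properties has a fixed point. Applied on $\Omega\times W$, it gives $(z,B)\in\mathcal A(w)$ with $w\in\mathcal T(z,B)$.

Feasibility of $(z,B)$ is (3.1). Since $(x^0,\varepsilon I)$ is strictly feasible for small $\varepsilon>0$, the matrix $B$ is positive definite. For $\|v\|\le1$, Lemma 2.1(a) gives

$$f_i(z+Bv)\le H_i(z+Bv)+2D_i\le-S_i+G_i+2D_i\le0.$$

So the ellipsoid lies in $K$. It follows that $\|z\|\le R$ and $B\preceq RI$, and hence $(z,B)$ is interior to $\Omega$.

Now hold $w$ fixed. The pair $(z,B)$ maximizes $\log\det B$ in a convex program that is smooth on the interior of $\Omega$ and has a strictly feasible point. There are thus Kuhn–Tucker multipliers $\lambda_i\ge0$, with $\lambda_i\Phi_i=0$, for which $\log\det B-\sum_i\lambda_i\Phi_i$ is stationary. The map $B\mapsto Q=B^2$ is a diffeomorphism of the positive definite cone, and in terms of $Q$ this function is

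$$\tfrac12\log\det Q-\sum_i\lambda_i\Big[H_i(z)+(g_i^TQg_i)^{1/2}+2\sum_k\delta_{ik}(a_{ik}^TQa_{ik})^{1/2}\Big].$$

Differentiating in $z$ gives $\sum_i\lambda_ig_i=0$, and differentiating in $Q$ gives (3.3). Multiplying (3.3) by $Q$ and taking traces gives $n=\sum_i\lambda_i(G_i+2D_i)=\sum_i\lambda_iS_i$. QED.

## 4. Replacing the Terms by Tangents

Section 4.1 proves the main upper bound. Section 4.2 gives an explicit rule for ratios near one, and Section 4.3 treats symmetric systems. The lower bounds are in Section 4.4.

### 4.1. THE GENERAL REPLACEMENT

Let the system be regular, and take the data of Theorem 3.1. Substitute $z+Bx$ for $x$ and shift the argument of each term. We may then assume

$$z=0,\qquad B=I,\qquad\sigma_{ik}=\|a_{ik}\|,\qquad G_i=\|g_i\|.$$

In particular $K$ contains the unit ball. Put $s=\lceil r/2\rceil$.

*Replacement rule.* If $r=2$, put $\kappa=1$ and $L_{ik}=\max(T_{ik}^+,T_{ik}^-)$. If $r\ge3$, put $\kappa=n^{1/s}$ and let $L_{ik}$ be the maximum of the following $2s-1\le r$ tangents:

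- the tangent parallel to $h_{ik}$;
- the tangents at $\pm\kappa^j\sigma_{ik}$ for $j=1,\dots,s-1$, using right derivatives at positive points and left derivatives at negative points.

THEOREM 4.1. *For every regular system and every $r\ge2$, this $r$-tangent relaxation has ratio at most*

$$5n^{1/\lceil r/2\rceil}+2.$$

*Proof.* In both cases $1\le\kappa\le\sqrt n$ and $L_{ik}\ge h_{ik}$, and (2.1.1) holds for every term. Fix $x\in P$, and write $R=\|x\|$ and $t_{ik}=a_{ik}^Tx$.

PART ONE. (Bounding $R$.) Put $E_i=\sum_k\delta_{ik}(|t_{ik}|-\kappa\sigma_{ik})_+$. By (2.1.1), the $i$th relaxed constraint implies

$$g_i^Tx+E_i\le S_i.$$

Since $E_i$ and $S_i$ are nonnegative, (3.2) yields

$$\sum_i\lambda_iE_i\le n,\qquad\sum_i\lambda_i|g_i^Tx|=2\sum_i\lambda_i(g_i^Tx)_+\le2n. \tag{4.1.1}$$

We have $|g_i^Tx|\le RG_i$ and $|t_{ik}|\le R\sigma_{ik}$. The latter gives

$$t_{ik}^2\le\kappa^2\sigma_{ik}^2+(R+\kappa)\sigma_{ik}(|t_{ik}|-\kappa\sigma_{ik})_+.$$

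Evaluate the quadratic form (3.3) at $x$. Using (4.1.1) and $2\sum_i\lambda_iD_i\le n$, we get

$$\begin{aligned}R^2&\le R\sum_i\lambda_i|g_i^Tx|+2\kappa^2\sum_i\lambda_iD_i+2(R+\kappa)\sum_i\lambda_iE_i\\&\le4nR+n(\kappa^2+2\kappa)\le4nR+3n^2.\end{aligned}$$

Thus $R\le(2+\sqrt7)n<5n$. Since $K$ contains the unit ball, this settles the case $r=2$.

PART TWO. (Contracting into $K$ when $r\ge3$.) Put $\theta=1/(5\kappa)$. Part One gives $|\theta t_{ik}|\le\kappa^{s-1}\sigma_{ik}$, so Lemma 2.2 applies to every term. Let $\beta_{ik}$ be the constant it supplies. Summing over $k$,

$$\begin{aligned}f_i(\theta x)&\le(1-\theta)H_i(0)+\theta\Big[H_i(x)+\sum_k(L_{ik}-h_{ik})(t_{ik})\Big]+\sum_k\beta_{ik}\\&\le-(1-\theta)S_i+\sum_k\beta_{ik},\end{aligned} \tag{4.1.2}$$

because the bracket is the left side of the $i$th relaxed constraint.

By Lemma 2.1(a) and (3.1), $\sum_k\beta_{ik}\le2D_i\le S_i$. Hence $f_i(\theta x)\le\theta S_i$. The same two facts give $f_i(0)\le-S_i+D_i\le-S_i/2$. By convexity,

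$$f_i\Big(\frac{\theta x}{1+2\theta}\Big)\le\frac{f_i(\theta x)+2\theta f_i(0)}{1+2\theta}\le0$$

for every $i$. That is, $x/(5\kappa+2)\in K$. QED.

The boundedness result of [5] follows, with one common value of $M$ and an explicit threshold. No strictly feasible point is needed for this.

COROLLARY 4.2. *Let $K$ be nonempty and bounded. Suppose each $L_{ik}$ includes a tangent at a point greater than $\max_Ka_{ik}^Tx$ and a tangent at a point less than $\min_Ka_{ik}^Tx$. Then $P$ is bounded. In particular, tangents at $\pm M$ suffice for every $M>\max_{i,k}\max_K|a_{ik}^Tx|$.*

*Proof.* If a finite convex function on $\mathbb R^n$ has one nonempty bounded sublevel set, then all its sublevel sets are bounded [14, Corollary 8.7.1]. So the systems $f_i\le\eta$ are regular for $\eta>0$, and their compact feasible sets decrease to $K$ as $\eta\downarrow 0$.

Apply Theorem 3.1 to such a system, with $\eta$ small. The given points of tangency then lie strictly beyond $a_{ik}^Tz\pm\sigma_{ik}$. Comparing slopes shows that $\max(T_{ik}^+,T_{ik}^-)-L_{ik}$ is bounded above.

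Let $F$ be the maximum over $i$ of the functions obtained from $f_i$ by using $\max(T_{ik}^+,T_{ik}^-)$ in place of $U_{ik}$. Then $F$ is bounded above on $P$. By Theorem 4.1, the set $\{F\le\eta\}$ is nonempty and bounded. Hence $P$ is bounded. QED.

Tangents at $\pm M$ cannot give a uniform ratio. For the constraint $(x-N)^2\le1$ with $N>0$, boundedness requires $M>N$. Then $P$ contains $[N/2,N]$, and its ratio is at least $N/4$.

### 4.2. AN EXPLICIT RULE FOR RATIOS NEAR ONE

At the price of more tangents, the fixed point can be replaced by averages over $K$. Let $X$ be uniformly distributed on $K$. Put $z=\mathbb EX$ and $\mu_{ik}=\mathbb E(a_{ik}^T(X-z))_+$.

THEOREM 4.3. *Let the system be regular. Let $C>1$, and let the positive integer $J$ satisfy $C^{J-1}(C-1)\ge e(n+1)$. Put $\sigma_{ik}=(1-1/C)\mu_{ik}$. Tangents at the $2J+1$ points*

$$a_{ik}^Tz,\qquad a_{ik}^Tz\pm C^j\sigma_{ik}\quad(j=1,\dots,J)$$

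*give a relaxation of ratio at most $C$. In particular, for $0<\varepsilon\le1$, ratio $1+\varepsilon$ is attained with $O(\varepsilon^{-1}\log(2n/\varepsilon))$ tangents per term.*

*Proof.* Take $z=0$. We use Grünbaum's theorem [4]: a halfspace containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.

Fix a term and omit its indices. Let $v$ maximize $a^Ty$ over $K$, and put $K^+=K\cap\{a^Ty\ge0\}$. For $0\le\tau\le1$, the set $\tau v+(1-\tau)K^+$ lies in $K$, and $a^Ty\ge\tau a^Tv$ on it. Therefore $\Pr(a^TX\ge\tau a^Tv)\ge(1-\tau)^n/e$. Integration gives $a^Tv\le e(n+1)\mu$. The vector $-a$ has the same $\mu$, so

$$|a^Ty|\le e(n+1)\mu\le C^J\sigma\quad\text{for all }y\in K. \tag{4.2.1}$$

In this proof let $h_{ik}$ be the chosen tangent at $0$, and define $H_i$ and $S_i$ from it as before. The function $V_{ik}=U_{ik}-h_{ik}$ is convex, nonnegative and zero at $0$. Jensen's inequality, applied separately to the positive and negative parts of $a_{ik}^TX$, gives

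$$\sum_k[V_{ik}(\mu_{ik})+V_{ik}(-\mu_{ik})]\le\sum_k\mathbb EV_{ik}(a_{ik}^TX)=\mathbb Ef_i(X)+S_i<S_i.$$

The last inequality is strict by regularity. By convexity, the numbers $\beta_{ik}=\max_{|t|\le\sigma_{ik}}V_{ik}(t)$ satisfy $\sum_k\beta_{ik}<(1-1/C)S_i$.

If $P\not\subseteq CK$, then some $x\in P$ has $x/C$ on the boundary of $K$. By (4.2.1), Lemma 2.2 applies to every term with $\kappa=C$ and $\theta=1/C$. The calculation (4.1.2) gives $f_i(x/C)<0$ for all $i$, which is impossible at a boundary point. QED.

### 4.3. SYMMETRIC SYSTEMS

THEOREM 4.4. *For every $r\ge2$, a regular symmetric system has an $r$-tangent relaxation with $P\subseteq3(4n)^{1/(r-1)}K$.*

*Proof.* Put $\kappa=(4n)^{1/(r-1)}$, and choose $R$ so that $\|x\|<R$ on $3\kappa K$. We relax each constraint separately so that, if $\|x\|\le R$ and $x$ satisfies the relaxed constraint, then $x/(3\kappa)$ satisfies the original one. This gives $P\cap\{\|x\|\le R\}\subseteq3\kappa K$. As $P$ is convex and contains $0$, the theorem follows.

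Each $f_i$ is least at $0$, where it is negative. After subtracting constants, dropping zero terms and rescaling, a nontrivial constraint reads $\sum_{k=1}^pU_k(a_k^Tx)\le1$, with each $U_k$ as in Lemma 2.3. Let $\psi_k$ be the function from that lemma. On the compact convex set

$$\Delta=\Big\{\beta\in\mathbb R^p:\beta_k\ge1/p,\ \sum_k\beta_k\le2\Big\}$$

define

$$v_k=\psi_k(\beta_k)a_k,\qquad A=\frac{I}{4nR^2}+\sum_k\beta_kv_kv_k^T.$$

Taking a trace shows that $\sum_k\beta_kv_k^TA^{-1}v_k\le n$. Hence the continuous map

$$\beta_k\mapsto\frac1p+\frac{\beta_k}{n}v_k^TA^{-1}v_k$$

sends $\Delta$ into itself. By Brouwer's theorem it has a fixed point, at which $v_k^TA^{-1}v_k<n$ for every $k$. Take $L_k$ from Lemma 2.3 with these $\beta_k$.

Let $\|x\|\le R$ and $\sum_kL_k(a_k^Tx)\le1$. We claim that $\max_k|v_k^Tx|<1$. If not, move $x$ toward $0$ until this maximum equals $1$. Both conditions on $x$ persist, and (2.2.1) gives

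$$4n\,x^TAx\le1+\sum_k[L_k(a_k^Tx)+\beta_k]\le4.$$

Then $(v_k^Tx)^2\le(v_k^TA^{-1}v_k)(x^TAx)<1$ for all $k$, a contradiction.

So (2.2.1) applies at $x$, and $\sum_kU_k(a_k^Tx/\kappa)\le3$. Convexity gives $\sum_kU_k(a_k^Tx/(3\kappa))\le1$. QED.

### 4.4. EXAMPLES GIVING THE LOWER BOUNDS

Throughout, $s=\lceil r/2\rceil$. The first example matches Theorem 4.4. It does so even if one asks only for the ranges of linear functions.

THEOREM 4.5. *For all $n\ge1$ and $r\ge2$ there is a regular symmetric system, consisting of one separable constraint, with the following property. For every $r$-tangent relaxation, some nonzero linear function has a range over $P$ at least $n^{1/(r-1)}/36$ times as long as its range over $K$.*

*Proof.* We may assume $n^{1/(r-1)}\ge36$. Put $q=\lfloor n^{1/(r-1)}/4\rfloor$. Then

$$q\ge9,\qquad q/8\ge n^{1/(r-1)}/36,\qquad n\ge(2s+1)q^{r-1}.$$

Let $U$ be the even convex function that vanishes on $[0,1]$, has slope $q^j$ on $[q^j,q^{j+1}]$ for $0\le j\le s-1$, and keeps the slope $q^{s-1}$ thereafter. The constraint is

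$$\sum_{\nu=1}^nU(x_\nu)\le q^{2s-2}.$$

Let $0\le j\le s-1$, and let $Z$ be a set of $N=q^{2(s-1-j)}$ indices, with indicator vector $\mathbf 1_Z$. Since $U(t)\ge q^j(|t|-q^j)$, we have $\sum_{\nu\in Z}|x_\nu|\le2Nq^j$ on $K$. Put $t=q^{j+1}/2$. It is enough to find $j$ and $Z$ for which $P$ contains $t\mathbf 1_Z$ or $-t\mathbf 1_Z$. The range of $\sum_{\nu\in Z}x_\nu$ then has length at least $Nq^{j+1}/2$ over $P$ and at most $4Nq^j$ over $K$, a ratio of at least $q/8$.

Every tangent lies below $U$ at $0$ and at $2t$, and $U(2t)\le2q^jt$. So a tangent $T$ of slope $w$ satisfies

$$T(t)\le wt,\qquad\text{and}\qquad T(t)\le0\ \text{ if }w>2q^j. \tag{4.4.1}$$

Consider the $2s$ disjoint intervals $\pm(2q^{j-1},2q^j]$, $0\le j\le s-1$. Say that a term *misses* an interval if none of its chosen slopes lies there.

CASE (i). At least $2sq^{2s-2}$ terms miss an interval. This always happens for odd $r$. Some interval is then missed by at least $q^{2s-2}$ terms, and by symmetry we take it to be $(2q^{j-1},2q^j]$. Let $Z$ index $N$ of these terms. By (4.4.1), $L_\nu(t)\le q^{2j}$ for $\nu\in Z$. All terms have $L_\nu(0)\le0$. Hence $t\mathbf 1_Z\in P$.

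CASE (ii). Fewer terms miss an interval. Then $r=2s$. Take $j=0$, so that $N=q^{2s-2}$ and $t=q/2$. At least $qN$ terms have exactly one slope in each interval and no other slopes. For such a term, let $\omega_\nu$ be the least absolute value of its slopes. Since $U(\pm1)=0$, we have $L_\nu(0)\le-\omega_\nu$.

Take the $2N$ such terms with the smallest $\omega_\nu$, and let $\omega$ be the largest of their values. At least $N$ of them attain $\omega_\nu$ with the same sign, say positive. Let $Z$ index $N$ of these. For $\nu\in Z$, every slope is either at most $\omega$ or greater than $2$, so (4.4.1) gives $L_\nu(t)\le\omega q/2$. At least $(q-2)N\ge qN/2$ other terms have $L_\nu(0)\le-\omega$. Again $t\mathbf 1_Z\in P$. QED.

This also shows that Theorem 4.1 has the right order for $r=2$ and $r=3$. For larger $r$ we use many constraints that share one budget. Every possible center then leaves little slack in most of them.

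THEOREM 4.6. *Let $n\ge2$ and $r\ge3$. Then $\rho(n,r)\ge n^{1/s}/160$ if $r$ is odd, and $\rho(n,r)\ge(n/\log_2n)^{1/s}/160$ if $r$ is even.*

*Proof.* Put $q=(n/(10s))^{1/s}$ for odd $r$, and $q=(n/(10\log_2n))^{1/s}$ for even $r$. Since $s\ge2$, we have $(10s)^{1/s}<5$. So it suffices to prove $\rho(n,r)\ge q/32$, and we may assume $q\ge32$.

Put $d=\lceil4sq^s\rceil$. Let $N=0$ for odd $r$, and $N=\lceil\log_2q\rceil-4$ for even $r$. Define

$$V(t)=\sum_{l=0}^{s-1}(|t|-q^l)_+.$$

Take blocks $b=0,\dots,N$, each of $d$ pairs of variables $(x_\nu,y_\nu)$, with the constraints

$$2^bV(2^{-b}x_\nu)\le y_\nu\quad(\nu\text{ in block }b),\qquad\sum_\nu y_\nu\le d/2. \tag{4.4.2}$$

There are $2d(N+1)\le10sq^s(N+1)\le n$ variables; for even $r$ this uses $s(N+1)\le s\log_2q\le\log_2n$. Add variables confined to $[-1,1]$ until there are $n$. The system is regular. In the points of $P$ constructed below, all coordinates not mentioned are zero.

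Suppose an $r$-tangent relaxation satisfies (1.2) with $C<q/32$. Any affine function $\phi$ that is nonnegative on $K$ then satisfies

$$\phi\ge-C\phi(z)\quad\text{on }P. \tag{4.4.3}$$

Call a pair *good* if $y_\nu\le1$ at $z$. By the last constraint in (4.4.2), each block has at least $d/2$ good pairs. Say that a pair *misses* the integer $j\in\{-s,\dots,s\}$ if none of its chosen slopes lies in $(j-\frac12,j+\frac12)$.

PART ONE. (The effect of missing an integer.) Consider a good pair in block $b$, and for the moment divide both its coordinates by $2^b$. Its term becomes $V$, with the slopes unchanged. At $z$ it has $0\le y_\nu\le1$, and hence $|x_\nu|\le2$.

Suppose it misses $j\ge1$. On $[q^{j-1},q^j]$, the function $V$ equals $\ell(t)=jt-\sum_{l<j}q^l$. Put $t=q^j/2$. A tangent of slope at most $j-\frac12$ is at most $\ell$ at $q^{j-1}$. A tangent of slope at least $j+\frac12$ is at most $\ell$ at $q^j$. Both points are at distance at least $q^j/4$ from $t$. Therefore

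$$L_\nu(t)\le\ell(t)-q^j/8.$$

The function $\phi=y_\nu-\ell(x_\nu)$ is nonnegative on $K$, and

$$\phi(z)\le1+2j+\sum_{l<j}q^l\le4q^{j-1}.$$

If the pair took the value $(t,L_\nu(t))$ at a point of $P$, then (4.4.3) would give $C\ge q/32$. So it cannot. Note also that $L_\nu(t)\le V(t)\le sq^s/2\le d/8$. Negative $j$ is handled by reflection. If instead the pair misses $0$, then $V(\pm1)=0$ gives $L_\nu(0)\le-\frac12$.

Returning to the original scale, we have two facts about a good pair in block $b$.

(A) If it misses a nonzero integer, then its relaxed constraint has a solution with $y_\nu\le2^bd/8$ that occurs at no point of $P$.

(B) If it misses $0$, then $(0,-2^{b-1})$ satisfies its relaxed constraint.

PART TWO. (Passing through the blocks.) In block $0$, the solution in (A) also satisfies the last constraint of (4.4.2), so it would give a point of $P$. Hence no good pair in block $0$ misses a nonzero integer. This takes $2s$ tangents, which is a contradiction when $r=2s-1$.

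Let $r=2s$. Then every good pair in block $0$ misses $0$. Suppose the same is true in block $b<N$. By (B), we may put all good pairs of that block at $(0,-2^{b-1})$. Together they contribute at most $-2^{b+1}d/8$ to $\sum_\nu y_\nu$. A solution as in (A) for block $b+1$ would then extend to a point of $P$. So no good pair of block $b+1$ misses a nonzero integer, and all of them miss $0$.

By induction, some good pair in block $N$ misses $0$. Putting it at $(0,-2^{N-1})$ gives a point of $P$. Now (4.4.3), with $\phi=y_\nu$, gives $C\ge2^{N-1}\ge q/32$, a contradiction. QED.

## 5. Summary and Conclusions

For a regular system, the loss in replacing convex unary terms by tangents can be controlled by the number of variables alone. With $r\ge2$ tangents per term, the optimal exponent of $n$ in the ratio is $1/\lceil r/2\rceil$ in general and $1/(r-1)$ for symmetric systems. By Theorems 4.3 and 4.5, the number of tangents per term needed to guarantee any fixed ratio $C>1$ is $\Theta(\log n)$, with constants depending on $C$. The lower bounds concern tangent relaxations of the system as given, not arbitrary linear reformulations.

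Three matters remain open. For general systems and even $r\ge4$, our bounds differ by a factor of order $(\log n)^{2/r}$. If only the ranges of linear functions are compared, the exponent for general systems lies between $1/(r-1)$ and $1/\lceil r/2\rceil$, which determines it only for $r=2,3$. Finally, Theorems 4.1 and 4.4 rest on fixed points and Theorem 4.3 on averages over $K$, and we make no claim about the cost of computing the tangents.

## References

1. Barvinok, A. (2014), Thrifty Approximations of Convex Bodies by Polytopes, *International Mathematics Research Notices* **2014**, 4341–4356.
2. Ben-Tal, A. and A. Nemirovski (2001), On Polyhedral Approximations of the Second-Order Cone, *Mathematics of Operations Research* **26**, 193–205.
3. Burkard, R. E., H. W. Hamacher and G. Rote (1991), Sandwich Approximation of Univariate Convex Functions with an Application to Separable Convex Programming, *Naval Research Logistics* **38**, 911–924.
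4. Grünbaum, B. (1960), Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes, *Pacific Journal of Mathematics* **10**, 1257–1261.
5. Hamed, A. S. E. and G. P. McCormick (1993), Calculation of Bounds on Variables Satisfying Nonlinear Inequality Constraints, *Journal of Global Optimization* **3**, 25–47.
6. Hijazi, H., P. Bonami and A. Ouorou (2014), An Outer-Inner Approximation for Separable Mixed-Integer Nonlinear Programs, *INFORMS Journal on Computing* **26**, 31–44.
7. Jambulapati, A., J. R. Lee, Y. P. Liu and A. Sidford (2023), Sparsifying Generalized Linear Models, arXiv:2311.18145.
8. John, F. (1948), Extremum Problems with Inequalities as Subsidiary Conditions, in *Studies and Essays Presented to R. Courant on His 60th Birthday*, Interscience, New York, 187–204.
9. Kakutani, S. (1941), A Generalization of Brouwer's Fixed Point Theorem, *Duke Mathematical Journal* **8**, 457–459.
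10. Lewis, D. R. (1978), Finite Dimensional Subspaces of $L_p$, *Studia Mathematica* **63**, 207–212.
11. Lubin, M., E. Yamangil, R. Bent and J. P. Vielma (2018), Polyhedral Approximation in Mixed-Integer Convex Optimization, *Mathematical Programming* **172**, 139–168.
12. Magnanti, T. L. and D. Stratila (2012), Separable Concave Optimization Approximately Equals Piecewise-Linear Optimization, arXiv:1201.3148.
13. Naszódi, M., F. Nazarov and D. Ryabogin (2017), Fine Approximation of Convex Bodies by Polytopes, arXiv:1705.01867.
14. Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press, Princeton, NJ.
15. Tawarmalani, M. and N. V. Sahinidis (2005), A Polyhedral Branch-and-Cut Approach to Global Optimization, *Mathematical Programming* **103**, 225–249.
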